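\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\re{\mathbb{R}}
\newcommand\ck{\mathcal{K}}
\newcommand\cn{\mathcal{N}}
\newcommand\id{\mathrm{id}}
\newcommand\sg[1]{\lfloor #1\rceil}

\begin{document}
\title{The Exact Worst-Case Settling Time of Fixed-Time Lyapunov Small-Gain Networks, and When It Is Independent of Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a network can take to settle when each subsystem has a fixed-time input-to-state stability (FxT ISS) Lyapunov function with given gains and decay rate. For finite networks with monotone gains, the path condition of classical small-gain theory already implies FxT ISS, with no power-law restriction on the gains. The worst settling time over all networks with the given data equals the length of a shortest curve in the decay set of the gain operator. For infinite networks, the classical uniform small-gain condition does not imply fixed-time stability. Assuming that condition, max-form gains, finitely many neighbors per subsystem and a common decay rate, we identify what is missing. FxT ISS is guaranteed for every fixed-time rate if and only if an integer $D^*$, computed from the gains alone, is finite. The network then settles within $D^*$ times the settling time of one subsystem, and this factor is optimal. We also give necessary and sufficient conditions for the classes of increasing rates and of power rates. For linear gains we obtain a logarithmic settling-time law, which we apply to large-scale feedback optimization.
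\end{abstract}

\section{Introduction}
A finite-time stable system reaches its equilibrium exactly \cite{bb}, and a fixed-time stable (FxTS) system does so before a deadline that is the same for all initial conditions \cite{pol}. For a network, such a guarantee is useful only if the deadline can be obtained from the components, and only if it does not deteriorate as components are added.

The standard way to pass from components to networks is the nonlinear small-gain theorem \cite{jtp,jmw}. Its asymptotic form is available for finite networks \cite{drw,kj} and for infinite ones \cite{mkg,kmz}; see \cite{survey} for a recent survey. Finite-time versions cover two subsystems \cite{hjf}, finite networks whose gains are of power type near the origin \cite{ftnet}, and infinite networks with linear gains \cite{pav}. For FxT ISS subsystems \cite{lr}, trajectory-based conditions appear in \cite{zim} and discrete-time results in \cite{rp}. The work closest to ours is that of Tang, Krstic and Poveda \cite{tkp1,tkp2}. They prove a Lyapunov-based theorem for two subsystems, provided that the gains are dominated by sums of powers, or inverses of such sums, that satisfy the small-gain condition. They leave open the case of large-scale networks \cite[Sec.~V]{tkp1} and the dependence of the overall settling time on those of the subsystems \cite[Remark~2]{tkp2}.

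This paper addresses both questions. We fix the information that a Lyapunov small-gain argument uses, namely the gains and the decay rates, and study the worst case over all networks consistent with it.
\begin{enumerate}
\item For a finite network whose monotone gain operator has a path of decay, the worst-case settling time is the length of a shortest curve in the decay set (Theorem~\ref{thm_len}). It never exceeds the sum of the subsystem times $T_i$, and we find the best bound in terms of the $T_i$ (Corollary~\ref{cor_sum}). In particular, the structural hypothesis of \cite{tkp1} can be removed.
\item For finite or countable networks with max-form gains, finitely many neighbors per node and the uniform small-gain condition, the worst-case time is given by a dual formula (Theorem~\ref{thm_relay}). When the subsystems share a decay rate, this formula yields our main result: necessary and sufficient conditions, on the gains alone, for fixed-time stability with a size-independent deadline (Theorem~\ref{thm_main}).
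\item These conditions do not follow from the asymptotic ones. We exhibit a chain with power-law couplings that satisfies the uniform small-gain condition and is FxTS exactly when a certain series converges (Theorem~\ref{thm_chain}).
\end{enumerate}
We also show that, for finite networks with linear gains and a common power rate, coupling costs at most a multiple of the logarithm of the network's amplification. For bounded max-form gains this order is exact (Theorem~\ref{thm_log}).

Section~\ref{sec_pre} fixes the setting. Section~\ref{sec_main} contains the main results and the example. Section~\ref{sec_app} treats linear gains and feedback optimization, and Section~\ref{sec_con} concludes. Two lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
The classes $\ck$ and $\ck_\infty$ have their usual meaning, and $\id$ is the identity function. Inequalities between vectors are componentwise, and $|u|_\infty$ is the essential supremum of $|u(t)|$. We write $\sg{y}^a=|y|^a\operatorname{sgn}y$ and
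\[
\phi(y)=\min\{1,\max\{0,1-y\}\}.
\]
A \emph{rate} is a continuous function $\Psi:\re_{\ge0}\to\re_{\ge0}$ that vanishes exactly at $0$ and satisfies
\[
T_\Psi:=\int_0^\infty\frac{ds}{\Psi(s)}<\infty .
\]
Thus $T_\Psi$ is the least upper bound on the settling time of $\dot s=-\Psi(s)$. The \emph{power rates} $as^p+bs^q$, with $a,b>0$ and $0<p<1<q$, are the ones used in \cite{tkp1,tkp2}.

\subsection{Fixed-time input-to-state stability}
Let $I$ be finite or countable, and consider
\begin{equation}\label{net}
\dot x_i=f_i(x,u),\qquad x_i\in\re^{n_i},\quad i\in I .
\end{equation}
Each $f_i$ is a continuous function of $u\in\re^m$ and of finitely many $x_j$, with $f_i(0,0)=0$. Inputs are measurable and essentially bounded. We put $|x|=\sup_i|x_i|$. A \emph{solution} is a family of locally absolutely continuous functions that satisfy \eqref{net} almost everywhere, with $|x(t)|$ bounded on compact time intervals. Solutions need not be unique.

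\begin{definition}
System \eqref{net} is \emph{FxT ISS} if every solution satisfies
\begin{equation}\label{iss}
|x(t)|\le\beta(|x(0)|,t)+\varrho(|u|_\infty)
\end{equation}
on its interval of definition. Here $\varrho\in\ck$, and $\beta$ is continuous and nonincreasing in $t$, with $\beta(\cdot,0)\in\ck$. Moreover, $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is continuous and bounded and $T(0)=0$. The system is \emph{FxTS} if \eqref{iss} holds for $u=0$.
\end{definition}

For finite $I$, \eqref{iss} implies that maximal solutions are complete. The \emph{settling time} of a solution with $u=0$ is $\sup\{t\ge 0:x(t)\ne0\}$, with $\sup\emptyset=0$.

\subsection{Gains and worst-case settling time}
Each node $i$ has a finite set $N_i\subset I\setminus\{i\}$ of \emph{neighbors}. A \emph{gain operator} $\Gamma=(\Gamma_i)_{i\in I}$ consists of continuous, nonnegative, nondecreasing functions $\Gamma_i(s)$ of the nonnegative variables $(s_j)_{j\in N_i}$. We require that $\Gamma_i(s)=0$ exactly when all these variables are zero. The main examples are $\max_j\gamma_{ij}(s_j)$ and $\sum_j\gamma_{ij}(s_j)$ with $\gamma_{ij}\in\ck_\infty$. A \emph{walk} $\pi$ of length $|\pi|=k\ge0$ from $j_0$ to $j_k$ is a sequence $j_0,\dots,j_k$ with $j_{l-1}\in N_{j_l}$.

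Fix a gain operator $\Gamma$ and rates $\Psi_i$, and put
\[
\Theta_i(s)=\int_0^s\frac{dr}{\Psi_i(r)},\qquad T_i=T_{\Psi_i}.
\]

\begin{assumption}\label{as_lyap}
There are $\underline\alpha,\overline\alpha,\chi\in\ck_\infty$ and continuous functions $V_i$, of class $C^1$ away from the origin, with $\underline\alpha(|x_i|)\le V_i(x_i)\le\overline\alpha(|x_i|)$. Writing $v_i=V_i(x_i)$ and $v=(v_i)_{i\in I}$, we have, whenever $x_i\neq0$,
\begin{equation}\label{imp}
v_i\ge\max\{\Gamma_i(v),\chi(|u|)\}\ \Longrightarrow\ \nabla V_i(x_i)^\top f_i(x,u)\le-\Psi_i(v_i).
\end{equation}
\end{assumption}

Let $\cn(\Gamma,\Psi)$ be the class of all networks, of any state dimensions and together with their functions $V_i$, that satisfy Assumption~\ref{as_lyap}. The \emph{worst-case settling time} $T^*$ is the supremum of the settling times of all their zero-input solutions. It is the best deadline that can be deduced from $\Gamma$ and the $\Psi_i$. We write $T^*(w)$ for the same supremum restricted to $v(0)\le w$.

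\section{Main Results}\label{sec_main}
\subsection{Finite networks}
The \emph{decay set} of $\Gamma$ is $\Omega=\{s\ge0:\Gamma(s)\le s\}$. We use a nonstrict form of the path condition of \cite{drw}.

\begin{assumption}\label{as_path}
The set $I$ is finite, and there are $\sigma_i\in\ck_\infty$ with $\sigma(r):=(\sigma_i(r))_{i\in I}\in\Omega$ for all $r\ge0$.
\end{assumption}

After a reparametrization we may assume $\sigma_i\ge\id$. For max-form gains, Assumption~\ref{as_path} holds if the gains around every cycle compose to at most $\id$. Indeed, one may take for $\sigma_i$ the maximum of the composed gains along walks without repeated nodes that end at $i$, as in \cite{kj}. For two subsystems the condition is $\gamma_{12}\circ\gamma_{21}\le\id$.

A \emph{decay curve of length $L$ from $w\in\Omega$} is a nonincreasing map $z:[0,L]\to\Omega$ with $z(0)=w$ and $z(L)=0$, such that every $\Theta_i\circ z_i$ is $1$-Lipschitz. Let $L(w)$ be the infimum of these lengths. It is the length of a shortest monotone curve from $w$ to $0$ inside $\Omega$, measured in the metric $\max_i|\Theta_i(s_i)-\Theta_i(s_i')|$.

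\begin{thm}\label{thm_len}
Let Assumption~\ref{as_path} hold.
\begin{enumerate}
\item[(a)] Every network in $\cn(\Gamma,\Psi)$ is FxT ISS, with $T(r)\le\sum_iT_i$ for all $r$.
\item[(b)] $T^*(w)=L(w)$ for all $w\in\Omega$. Hence $T^*=\lim_{r\to\infty}L(\sigma(r))$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The function $\theta=\sum_i\Theta_i\circ\sigma_i$ is a homeomorphism from $[0,\infty)$ onto $[0,\sum_iT_i)$. Given a solution, put
\[
\ell_0=\max_i\sigma_i^{-1}(v_i(0)),\qquad \ell(t)=\theta^{-1}\big(\max\{\theta(\ell_0)-t,0\}\big).
\]
For $c>\chi(|u|_\infty)$, let $z(t)=\sigma(\max\{\ell(t),c\})\in\Omega$. The functions $\Theta_i\circ z_i$ are nonincreasing and their sum is $1$-Lipschitz, so each is $1$-Lipschitz. Lemma~\ref{lem_comp} with $S=I$ gives $v(t)\le z(t)$. Letting $c\downarrow\chi(|u|_\infty)$, we obtain
\[
|x(t)|\le\alpha(\ell(t))+\alpha(\chi(|u|_\infty)),\qquad \alpha=\underline\alpha^{-1}\circ\max_i\sigma_i .
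\]
Since $\ell_0\le\overline\alpha(|x(0)|)$, this gives \eqref{iss} with $T=\theta\circ\overline\alpha$.

(b) Let $z$ be a decay curve from $w$, extended by zero. Take a zero-input solution with $v(0)\le w$. The set $Z(t)=\{i:z_i(t)=0\}$ grows with $t$, so $[0,\infty)$ splits into finitely many intervals $[t_l,t_{l+1})$ on which it is constant. Suppose that $v(t_l)\le z(t_l)$, and write $Z=Z(t_l)$.

For $i\in Z$ we have $\Gamma_i(z(t_l))=0$, so $N_i\subset Z$. Apply Lemma~\ref{lem_comp} with $S=Z$ and the constant functions $\sigma_i(\varepsilon)$, and let $\varepsilon\downarrow0$. This shows that $v_i(t)=0$ for $i\in Z$ and $t\ge t_l$. Lemma~\ref{lem_comp} with $S=I\setminus Z$ then gives $v\le z$ on $[t_l,t_{l+1})$, and by continuity at $t_{l+1}$ if it is finite. By induction, $v\le z$ at all times. Hence $T^*(w)\le L(w)$.

Conversely, let $x^k$ be a solution from $w$ of the network in Lemma~\ref{lem_ext} with $e\equiv1/k$. It is nonincreasing and vanishes at time $T^*(w)$, which is finite by (a). Each $\Theta_i\circ x_i^k$ is $1$-Lipschitz, and $\Gamma_i(x^k(t))\le x^k_i(t)+1/k$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,T^*(w)]$. The limit is a decay curve from $w$, so $L(w)\le T^*(w)$. The last claim follows because every $v(0)$ lies below some $\sigma(r)$.
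\end{proof}

The maximum in $\ell_0$ is the construction of \cite{jmw,drw}, and obtaining a path from a trajectory is an idea used for monotone systems in \cite{dirr}. The point here is to parametrize the path by $\theta$, rather than by the power functions of \cite{ftnet,tkp1}. A monotone curve in a bounded finite-dimensional box has finite length, which is why the gains need no special structure.

Next we find the best bound that uses only the numbers $T_i$. Let $T_{\rm walk}$ be the maximum, over all walks, of the sum of $T_i$ over the distinct nodes visited.

\begin{cor}\label{cor_sum}
Under Assumption~\ref{as_path}, $T^*\le T_{\rm walk}$. For any such $\Gamma$, any numbers $T_i>0$ and any $0<p<1<q$, the supremum of $T^*$ over rates $\Psi_i(s)=a_is^p+b_is^q$ with $T_{\Psi_i}=T_i$ equals $T_{\rm walk}$.
\end{cor}

\begin{proof}
Let $S$ be a strongly connected component, and suppose that all its outside neighbors vanish from time $t_0$ on. The proof of Theorem~\ref{thm_len}(a), applied to $S$, shows that the states in $S$ vanish from time $t_0+\sum_{i\in S}T_i$ on. One walk can visit all nodes of any chain of components, so induction over the components gives the bound.

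For sharpness, let $\psi(s)=s^p+s^q$ and $\Psi_i(s)=(T_\psi/T_i)h_i\psi(s/h_i)$, with $h_i>0$ to be chosen. Given $\varepsilon\in(0,1)$, take $\delta\in(0,1)$ with $\int_\delta^{1/\delta}ds/\psi\ge(1-\varepsilon)T_\psi$. Every decay curve, extended by zero, has two properties:
\begin{itemize}
\item if $z_i(t)\ge h_i/\delta$, then $z_i(t+(1-\varepsilon)T_i)\ge\delta h_i$;
\item if $z_j(t)\ge b>0$ and $j\in N_i$, then $z_i(t)\ge\Gamma_i(b\mathbf e_j)>0$, where $\mathbf e_j$ is the $j$th unit vector.
\end{itemize}
Follow an optimal walk, starting from the lower bound $b=1$, which is valid for all curves from $\sigma(1)$. At the first visit to a node $i$, set $h_i=\delta b$, where $b$ is the current lower bound, and use the first property. Along each edge use the second. These choices do not depend on the curve, and they give $L(\sigma(1))\ge(1-\varepsilon)T_{\rm walk}$.
\end{proof}

\begin{remark}
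For two subsystems in feedback, the sharp bound is thus $T_1+T_2$, however small or close to $\id$ the loop gain is. If the rates are also known, the identity $2\max\{a,b\}=a+b+|a-b|$ gives
\[
T^*(w)=\tfrac12\big(\Theta_1(w_1)+\Theta_2(w_2)\big)+\tfrac12\inf_z\operatorname{Var}\big(\Theta_1\circ z_1-\Theta_2\circ z_2\big),
\]
where $z$ ranges over the decay curves from $w$ and $\operatorname{Var}$ is total variation. This answers the question in \cite[Remark~2]{tkp2} under Assumption~\ref{as_lyap}.
\end{remark}

\subsection{Networks of arbitrary size}
The bound $\sum_iT_i$ grows with the network. To decide when $T^*$ stays bounded, we allow $I$ to be infinite and take gains in max form. For a walk $\pi=(j_0,\dots,j_k)$, let
\[
\gamma_\pi=\gamma_{j_kj_{k-1}}\circ\dots\circ\gamma_{j_1j_0},
\]
with $\gamma_\pi=\id$ if $k=0$.

\begin{assumption}\label{as_max}
We have $\Gamma_i(s)=\max_{j\in N_i}\gamma_{ij}(s_j)$ with $\gamma_{ij}\in\ck_\infty$. There is $\eta\in\ck_\infty$ with $\gamma_\pi\le\eta$ for all walks $\pi$, and
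\begin{equation}\label{ugas}
\lim_{k\to\infty}\ \sup_{|\pi|\ge k}\gamma_\pi(s)=0\qquad\text{for every }s>0 .
\end{equation}
\end{assumption}

We call this the \emph{uniform small-gain condition}. It says that $s^+=\Gamma(s)$ is uniformly globally asymptotically stable in the supremum norm, the type of condition used for infinite networks in \cite{mkg,kmz}. It forces $\gamma_\pi(s)<s$ for every cycle $\pi$ and $s>0$, and for finite $I$ it is equivalent to this cyclic condition. A sequence of finite networks that satisfy Assumptions~\ref{as_lyap} and~\ref{as_max} uniformly can be regarded as one disconnected network. The results below therefore also describe size independence for such sequences.

\begin{definition}
A \emph{relay} is a finite sequence of \emph{legs} $(i_k,[a_k,b_k])$, $k=1,\dots,K$, with $i_k\in I$ and $0<a_k\le b_k$, such that
\[
b_{k+1}\le\gamma_{\pi_k}(a_k)\quad\text{for some walk $\pi_k$ from $i_k$ to $i_{k+1}$},\qquad k<K .
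\]
Its \emph{duration} is $\sum_k\big(\Theta_{i_k}(b_k)-\Theta_{i_k}(a_k)\big)$. We denote by $\tau(r)$ the supremum of the durations of relays with $b_1\le r$.
\end{definition}

A relay describes an error that decays from $b_k$ to $a_k$ at node $i_k$ and is then handed to another node through the gains. Concatenating walks shows that, for $k<l$,
\begin{equation}\label{trans}
b_l\le\gamma_\pi(a_k)\le\eta(a_k)\quad\text{for some walk $\pi$ from $i_k$ to $i_l$}.
\end{equation}
Hence deleting legs or shrinking their intervals produces another relay.

\begin{thm}\label{thm_relay}
Let Assumption~\ref{as_max} hold. Then $T^*=\sup_r\tau(r)$. If $\tau$ is bounded and $\tau(r)\to0$ as $r\to0$, then every network in $\cn(\Gamma,\Psi)$ is FxT ISS.
\end{thm}

\begin{proof}
\emph{Step 1: from solutions to relays.} Take a solution, put $c=\chi(|u|_\infty)$ and $r=\sup_jv_j(0)$, and suppose that $v_i(t)>\eta(c)$. We construct, backward in time, a relay of duration at least $t$ with $b_1\le r$ and $a_K=v_i(t)$.

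Suppose we have reached a node $j$ and a time $t'\le t$ with $v_i(t)\le\gamma_\pi(v_j(t'))$ for a walk $\pi$ from $j$ to $i$. Initially $(j,t')=(i,t)$. Since $\gamma_\pi\le\eta$, we have $v_j(t')>c$. Let $t''$ be the last time in $[0,t']$ at which $v_j\le\Gamma_j(v)$, or $0$ if there is none. On $(t'',t']$, \eqref{imp} gives $\frac{d}{dt}\Theta_j(v_j)\le-1$ at almost every time at which $v_j>c$. So $v_j$ stays above $c$ as we move backward from $t'$, and
\[
\Theta_j(v_j(t''))-\Theta_j(v_j(t'))\ge t'-t'' .
\]
Prepend the leg $(j,[v_j(t'),v_j(t'')])$. If $t''=0$, stop. Otherwise, choose $l\in N_j$ with $v_j(t'')\le\gamma_{jl}(v_l(t''))$ and continue from $(l,t'')$, with $\pi$ lengthened by one edge.

All $v_j$ are bounded on $[0,t]$ by one constant $B$, so $0<v_i(t)\le\gamma_\pi(B)$ at every stage. By \eqref{ugas}, the construction stops, and it gives the required relay. By \eqref{trans},
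\begin{equation}\label{key}
v_i(t)>\eta(c)\quad\Longrightarrow\quad v_i(t)\le\eta(r)\ \text{ and }\ t\le\tau(r).
\end{equation}
Taking $u=0$ gives $T^*\le\sup_r\tau(r)$. If $\tau$ is bounded and tends to $0$ at $0$, choose a bounded $\bar\tau\in\ck$ with $\bar\tau\ge\tau\circ\overline\alpha$. Then \eqref{key} gives \eqref{iss} with $\varrho=\underline\alpha^{-1}\circ\eta\circ\chi$, $\beta(0,t)=0$, and
\[
\beta(s,t)=\underline\alpha^{-1}\big(\eta(\overline\alpha(s))\big)\,\phi\big(t/\bar\tau(s)-1\big),\qquad s>0 .
\]

\emph{Step 2: from relays to solutions.} Take a relay of positive duration. Delete the legs with $a_k=b_k$ and lower the remaining $b_k$ slightly. This makes all connecting inequalities strict, at an arbitrarily small cost in duration. By continuity of the gains, we can then insert one-point legs along the connecting walks, so that each pair of consecutive legs satisfies one of the following:
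\begin{itemize}
\item $i_{k+1}=i_k$ and $b_{k+1}\le a_k$;
\item $i_k\in N_{i_{k+1}}$ and $d_k:=\gamma_{i_{k+1}i_k}(a_k)-b_{k+1}>0$.
\end{itemize}
Choose a continuous function $e$ with $e(0)=0$ and $0<e(y)\le y$ for $y>0$, such that
\begin{equation}\label{tol}
e\le d_k\ \text{ on }[b_{k+1}/2,\,b_{k+1}]\quad\text{for each pair of the second kind}.
\end{equation}
For such a pair, $0\le y<b_{k+1}$ implies $y+e(y)<\gamma_{i_{k+1}i_k}(a_k)$.

Let $F$ be the finite set of nodes of this relay. The gains within $F$ satisfy the cyclic condition, so they have a path $\sigma^F$ as in Assumption~\ref{as_path}, with $\sigma^F_i\ge\id$. Start the network of Lemma~\ref{lem_ext} at $\sigma^F(b_1)$ on $F$ and at zero elsewhere. Then \eqref{near} holds for every $i\in F$.

Let $t_k$ be the total duration of the legs before the $k$th. We claim that $x_{i_k}(t_k)\ge b_k$, which is true for $k=1$. If it is true for $k$, then $x_{i_k}(t_{k+1})\ge a_k$, because $\Theta_{i_k}\circ x_{i_k}$ is $1$-Lipschitz. For a pair of the first kind the claim for $k+1$ follows at once. For a pair of the second kind, \eqref{near} shows that $y=x_{i_{k+1}}(t_{k+1})$ satisfies $y+e(y)\ge\gamma_{i_{k+1}i_k}(a_k)$, so $y\ge b_{k+1}$. At the end of the last leg, $x_{i_K}\ge a_K>0$. The settling time is therefore at least the duration, and $T^*\ge\sup_r\tau(r)$.
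\end{proof}

For the rest of the paper, all subsystems have the same rate $\Psi_i=\Psi$. We call $\Psi$ \emph{admissible} for $\Gamma$ if every network in $\cn(\Gamma,\Psi)$ is FxT ISS. For finite small-gain networks, every rate is admissible by Theorem~\ref{thm_len}. In general, the answer depends on two quantities that involve only the gains.

\begin{definition}
For $s>0$, write $j\prec_s i$ if some walk $\pi$ from $j$ to $i$ has $\gamma_\pi(s)>s$. The \emph{return number} at level $s$ is
\[
D(s)=\sup\{k\ge1:\text{ there are nodes } i_1\prec_s i_2\prec_s\dots\prec_s i_k\},
\]
and $D^*=\sup_{s>0}D(s)$. The \emph{mean return number} at scale $r>0$ is
\[
\Lambda(r)=\frac1r\sup\sum_k(b_k-a_k),
\]
where the supremum is over relays whose intervals all lie in $[r,2r]$.
\end{definition}

The function $D$ is lower semicontinuous, hence measurable, and $\Lambda\ge1$. Put
\[
\nu_0=\limsup_{r\to0}\frac{\ln\Lambda(r)}{\ln(1/r)},\qquad
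\nu_\infty=\limsup_{r\to\infty}\frac{\ln\Lambda(r)}{\ln r}.
\]
The following is the main result of the paper.

\begin{thm}\label{thm_main}
Let Assumption~\ref{as_max} hold, and let all subsystems have the same rate.
\begin{enumerate}
\item[(a)] Every rate is admissible if and only if $D^*<\infty$. Moreover,
\[
\sup_\Psi\frac{T^*}{T_\Psi}=D^* .
\]
\item[(b)] Every rate of class $\ck_\infty$ is admissible if and only if $\Lambda$ is bounded.
\item[(c)] Every power rate is admissible if and only if $\nu_0=\nu_\infty=0$. More precisely, $as^p+bs^q$ is admissible if $p<1-\nu_0$ and $q>1+\nu_\infty$, and it is not admissible if $p>1-\nu_0$ or $q<1+\nu_\infty$.
\end{enumerate}
In each negative case there are a rate of the stated kind and a single network in $\cn(\Gamma,\Psi)$, with scalar subsystems, whose settling times are unbounded.
\end{thm}

\begin{proof}
\emph{Step 1: counting passages through a level.} Suppose that $s$ lies in the interior of the intervals of legs $k<l$ of a relay. By \eqref{trans}, $\gamma_\pi(s)\ge\gamma_\pi(a_k)\ge b_l>s$, so $i_k\prec_s i_l$. Thus $s$ is interior to at most $D(s)$ legs. A relay whose intervals lie in a set $J$ therefore has duration at most $\int_JD(s)\,ds/\Psi(s)$. In particular,
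\begin{equation}\label{Dbound}
\tau(r)\le\int_0^{\eta(r)}\frac{D(s)}{\Psi(s)}\,ds .
\end{equation}

The function $D$ is bounded on every $[a,b]\subset(0,\infty)$. Indeed, a chain of $k+1$ nodes at a level $s\in[a,b]$ gives a walk of length at least $k$ with $\gamma_\pi(b)\ge\gamma_\pi(s)>s\ge a$, and \eqref{ugas} then bounds $k$.

\emph{Step 2: if $T^*=\infty$, then one network has unbounded settling times.} By Theorem~\ref{thm_relay}, there are relays of arbitrarily large duration. Intersect their intervals with $(0,1/n]$, $[1/n,n]$ and $[n,\infty)$. By Step~1, the middle part has bounded duration. Hence for each $n$ there is a relay $R_n$ of duration greater than $n$ that lies entirely in $(0,1/n]$ or entirely in $[n,\infty)$.

Refine $R_n$ as in Step~2 of the proof of Theorem~\ref{thm_relay}, keeping its duration above $n$. By \eqref{trans}, all levels of the refined relay lie in $(0,\eta(1/n)]$ or all lie in $[\eta^{-1}(n),\infty)$. So each compact subset of $(0,\infty)$ is affected by only finitely many of the constraints \eqref{tol}, and one function $e$ satisfies them for all $n$. The corresponding network of Lemma~\ref{lem_ext} has, for each $n$, a solution with settling time at least $n$.

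\emph{Step 3: proof of (a).} If $D^*<\infty$, then \eqref{Dbound} and Theorem~\ref{thm_relay} show that every rate is admissible and that $T^*\le D^*T_\Psi$.

Conversely, fix $s$, take a chain $i_1\prec_s\dots\prec_s i_{D(s)}$, and let $\pi_l$ be the corresponding walks. Choose $b\in(s,2s]$ with $b\le\gamma_{\pi_l}(s)$ for all $l$. The legs $(i_l,[s,b])$ form a relay, so
\begin{equation}\label{Dlow}
T^*\ge D(s)\int_s^b\frac{dy}{\Psi(y)} .
\end{equation}
Let $m_0(y)=1/(y^{1/2}+y^2)$, and let $m_s\ge0$ be continuous, supported in $[s,b]$ and of integral $1$. Taking $1/\Psi=m_s+\varepsilon m_0$ and letting $\varepsilon\downarrow0$ gives $\sup_\Psi T^*/T_\Psi\ge D(s)$.

If $D^*=\infty$, choose $s_n$ with $D(s_n)\ge4^n$. By Step~1, the $s_n$ leave every compact subset of $(0,\infty)$. Hence $1/\Psi=m_0+\sum_n2^{-n}m_{s_n}$ is a locally finite sum and defines a rate. By \eqref{Dlow}, $T^*\ge2^n$ for all $n$, and Step~2 applies.

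\emph{Step 4: proof of (b) and (c).} Let $\Psi\in\ck_\infty$ be a rate. Cutting a relay into the bands $[2^k,2^{k+1}]$ gives the first inequality below. The definition of $\Lambda$ and Theorem~\ref{thm_relay} give the second:
\begin{equation}\label{Lbound}
\tau(r)\le\sum_{k\in\mathbb Z:\ 2^k\le\eta(r)}\frac{2^k\Lambda(2^k)}{\Psi(2^k)},
\qquad
T^*\ge\sup_{r>0}\frac{r\Lambda(r)}{\Psi(2r)} .
\end{equation}
Thus $\Psi$ is admissible if the series over all $k\in\mathbb Z$ converges. Since $\sum_k2^k/\Psi(2^k)\le2T_\Psi$, this is the case when $\Lambda$ is bounded.

If $\Lambda$ is unbounded, choose $r_n$ with $\Lambda(r_n)\ge4^n$, and set
\[
\frac1{\Psi(y)}=m_0(y)+\sum_{n\ge1}\frac{2^{-n}}{r_n}\,\phi\Big(\frac{y}{2r_n}-1\Big).
\]
The $n$th term is nonincreasing, is at most $4\cdot2^{-n}/y$, and has integral $3\cdot2^{-n}$. So $\Psi$ is a rate of class $\ck_\infty$. It satisfies $r_n\Lambda(r_n)/\Psi(2r_n)\ge2^n$, and Step~2 applies. This proves (b).

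For a power rate, both $r/\Psi(r)$ and $r/\Psi(2r)$ are comparable to $r^{1-p}$ for $r\le1$ and to $r^{1-q}$ for $r\ge1$. If $1-p>\nu_0$ and $q-1>\nu_\infty$, the series in \eqref{Lbound} converges geometrically at both ends. If $1-p<\nu_0$ or $q-1<\nu_\infty$, the supremum in \eqref{Lbound} is infinite, and Step~2 applies. This proves (c).
\end{proof}

Step~1 is a form of Banach's indicatrix argument, which computes a variation by counting level crossings. Part (c) makes no claim at the critical exponents, where one must return to Theorem~\ref{thm_relay}. The integer $D^*$ is often easy to bound.

\begin{cor}\label{cor_k}
Let Assumption~\ref{as_max} hold, let $k\ge1$, and suppose that one of the following is true:
\begin{enumerate}
\item[(i)] $\gamma_\pi\le\id$ for every walk of length exactly $k$;
\item[(ii)] some group of permutations of $I$ preserves the neighbors and the gains, and has at most $k$ orbits.
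\end{enumerate}
Then $D^*\le k$. Hence every rate is admissible and $T^*\le kT_\Psi$, whatever the number of subsystems.
\end{cor}

\begin{proof}
Suppose that $i_0\prec_s\dots\prec_s i_k$, and concatenate the corresponding walks. The part between any two of these $k+1$ nodes has positive length and satisfies $\gamma_\pi(s)>s$. In case (i), two of the nodes occur at positions that are congruent modulo $k$. The part between them has $\gamma_\pi\le\id$, a contradiction. In case (ii), two of the nodes are $i$ and $g(i)$ for some symmetry $g$. If $\pi$ is the part between them, concatenating $\pi,g\pi,g^2\pi,\dots$ gives arbitrarily long walks whose gains at $s$ exceed $s$. This contradicts \eqref{ugas}.
\end{proof}

Case (i) extends the two-subsystem condition, which is the case $k=2$. It holds for some $k$ whenever $\gamma_\pi(s)\le C\rho^{|\pi|}s$ with $\rho<1$. Case (ii) covers spatially periodic networks with $k$ subsystems per cell.

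\begin{remark}\label{rem_asy}
None of the conditions in Theorem~\ref{thm_main} is needed for asymptotic stability. For $u=0$, the relay constructed in the proof of Theorem~\ref{thm_relay} lies in $[\eta^{-1}(v_i(t)),\eta(r)]$. Since $D$ is locally bounded, $v_i(t)\ge\varepsilon$ bounds $t$ in terms of $\varepsilon$ and $r$. Together with \eqref{key}, this shows that Assumption~\ref{as_max} and a common rate always give uniform global asymptotic stability.
\end{remark}

\subsection{A chain with homogeneous couplings}
Consider the following infinite relative of the second-order example in \cite{tkp1}:
\begin{equation}\label{chain}
\dot x_1=-\sg{x_1}^p-\sg{x_1}^q,\qquad
\dot x_{i+1}=-\sg{x_{i+1}}^p-\sg{x_{i+1}}^q+c_i\sg{x_i}^{\omega},\quad i\ge1 .
\end{equation}

\begin{thm}\label{thm_chain}
Let $0<\omega<p<1<q$, and let $c_i\in(0,\frac12]$ be nonincreasing with limit $0$. Then \eqref{chain} satisfies Assumptions~\ref{as_lyap} and~\ref{as_max} with a common power rate and with gains that are multiples of a single power. It is FxTS if and only if
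\begin{equation}\label{series}
\sum_ic_i^{(1-p)/(p-\omega)}<\infty .
\end{equation}
If the series diverges, some bounded solution never reaches the origin.
\end{thm}

\begin{proof}
Put $\vartheta=\omega/p$ and $\varepsilon_i=(2c_i)^{1/(p-\omega)}\le1$. Then \eqref{series} is equivalent to $\sum_i\varepsilon_i^{1-p}<\infty$. Assumption~\ref{as_lyap} holds with
\[
V_i=|x_i|,\qquad \Psi(s)=\tfrac12s^p+s^q,\qquad \gamma_{i+1,i}(s)=\varepsilon_i^{1-\vartheta}s^{\vartheta}.
\]
A walk of length $k\ge1$ has $\gamma_\pi(s)\le\varepsilon_k^{1-\vartheta}s^{\vartheta^k}$. This bound tends to $0$ as $k\to\infty$. Its supremum over $k$ is finite, is nondecreasing in $s$, and tends to $0$ as $s\to0$. Hence Assumption~\ref{as_max} holds.

If $\varepsilon_i\le s$, every walk from $i$ has $\gamma_\pi(s)\le s$. Therefore $D(s)\le1+\#\{i:\varepsilon_i>s\}$, and
\[
\int_0^\infty\frac{D(s)}{\Psi(s)}\,ds\le T_\Psi+\frac{2}{1-p}\sum_i\varepsilon_i^{1-p}.
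\]
If \eqref{series} holds, FxTS follows from \eqref{Dbound} and Theorem~\ref{thm_relay}.

For the converse, solve \eqref{chain} node by node from $x_i(0)=1$. All states remain in $[0,1]$. Choose $\delta\in(0,\frac12]$ with $2(2\delta)^p<\delta^\omega/2$, and let $a_i=\delta\varepsilon_i$. Suppose that $x_i\ge a_i$ on $[0,t_i]$, which is true for $i=1$ and $t_1=0$. At any time in this interval at which $x_{i+1}=2a_i$, we have
\[
\dot x_{i+1}\ge-2(2a_i)^p+c_ia_i^\omega=\varepsilon_i^p\big(\delta^\omega/2-2(2\delta)^p\big)>0 .
\]
So $x_{i+1}\ge2a_i$ on $[0,t_i]$. Afterwards, $\dot x_{i+1}\ge-2(2a_i)^p$ whenever $x_{i+1}\le2a_i$. Hence $x_{i+1}\ge a_i\ge a_{i+1}$ on $[0,t_{i+1}]$, where $t_{i+1}=t_i+2^{-1-p}a_i^{1-p}$. If \eqref{series} fails, then $t_i\to\infty$, so $x(t)\ne0$ for all $t$.
\end{proof}

For example, take $p=\frac12$, $\omega=\frac14$ and $c_i=1/(2\sqrt i)$. Every finite segment of the chain is FxTS, and the whole chain is uniformly globally asymptotically stable by Remark~\ref{rem_asy}. The gains have the structure required in \cite{tkp1}. Yet the chain is not even finite-time stable.

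\section{Fixed-Time Feedback Optimization in Large Networks}\label{sec_app}
Quadratic costs and linear steady-state maps lead to linear gains, for which the length in Theorem~\ref{thm_len} can be estimated explicitly. For a power rate $\Psi(s)=as^p+bs^q$, let $g(s)=s/\Psi(s)$. This function increases up to a point $s_*$ and then decreases. Put $\mu=g(s_*)$.

\begin{thm}\label{thm_log}
Let $I$ be finite, and let all subsystems have the same power rate $\Psi$.
\begin{enumerate}
\item[(a)] If $\Gamma(rs)=r\Gamma(s)$ for all $r\ge0$, and some $w\in\Omega$ has $1\le w_i\le C$ for all $i$, then $T^*\le T_\Psi+\mu\ln C$.
\item[(b)] Let $\Gamma_i(s)=\max_{j\in N_i}g_{ij}s_j$, where $0<g_{ij}\le G$, $G\ge1$, and all cycle products are less than $1$. If $C\ge1$ is the largest product of gains along a walk, then
\[
T_\Psi+G^{1-q}\mu\ln C\ \le\ T^*\ \le\ T_\Psi+\mu\ln C .
\]
\end{enumerate}
\end{thm}

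\begin{proof}
(a) Take $\sigma(r)=rw$, and follow the ray $z=e^yw$ from $y=\ln r$ to $y=-\infty$. We have
\[
\frac{d}{dy}\Theta_i(e^yw_i)=g(e^yw_i)\le M(y):=\max_{1\le c\le C}g(ce^y).
\]
Parametrizing by $dt=-M(y)\,dy$ gives a decay curve of length at most $\int_\re M$. The graph of $M$ is that of $y\mapsto g(e^y)$ with a plateau of height $\mu$ and width $\ln C$ inserted. So $\int_\re M=T_\Psi+\mu\ln C$, and Theorem~\ref{thm_len} applies.

(b) For the upper bound, apply (a) with $w_i$ equal to the largest product along a walk ending at $i$. For the lower bound, take a walk with product $C$ and partial products $1=P_0,P_1,\dots,P_k=C$. Build a relay that first descends from an arbitrarily high level to $s_*$. It then follows the walk, descending to $s_*$ whenever an edge takes it above $s_*$. After $l$ edges and these descents, its level is $s_*P_l/\max_{j\le l}P_j$. The intermediate legs therefore lie in $[s_*,Gs_*]$ and have total logarithmic length $\ln C$. On this interval $g\ge G^{1-q}\mu$. The level at the end of the walk is $s_*$, and a last leg descends from there to an arbitrarily low level. The first and last legs together last arbitrarily close to $T_\Psi$. Theorem~\ref{thm_relay} completes the proof.
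\end{proof}

We apply this to a coordinatewise version of the feedback optimization scheme of \cite{tkp1}. In this section $u\in\re^m$ is the control, and there is no external input. The plant has state $x\in\re^n$ and steady-state map $x=Pu$. The cost is
\[
\tfrac12x^\top Q_1x+b_1^\top x+\tfrac12u^\top Q_2u+b_2^\top u,\qquad Q_1,Q_2\succ0 .
\]
Let $u^*$ be its minimizer subject to $x=Pu$. Put $K=Q_2^{-1}P^\top Q_1$ and $d=Q_2^{-1}(P^\top b_1+b_2)$, so that $u^*+KPu^*+d=0$. With $\psi(y)=\sg{y}^p+\sg{y}^q$ and $0<p<1<q$, consider the closed loop
\begin{equation}\label{fo}
\dot x_i=-\psi\big(x_i-(Pu)_i\big),\qquad \dot u_j=-\psi\big(u_j+(Kx)_j+d_j\big),
\end{equation}
in which the plant and the controller evolve on the same time scale. A bar over a matrix denotes entrywise absolute value.

\begin{cor}
Let $\|\cdot\|$ be the matrix norm induced by the $\ell^\kappa$ norm, where $1\le\kappa\le\infty$. Suppose that $\rho:=(\|\bar P\|\|\bar K\|)^{1/2}<1$. Let $\lambda\in(\rho,1)$ and $\alpha=\max\{\|\bar P\|,\|\bar K\|\}$. Then $(Pu^*,u^*)$ is FxTS for \eqref{fo}, with settling time at most
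\[
\frac1{1-\lambda}\left(T_\psi+\ln\frac{1+\alpha/\lambda}{1-\rho^2/\lambda^2}+\frac{\ln(n+m)}{\kappa}\right).
\]
\end{cor}

\begin{proof}
The error $y=(x-Pu^*,u-u^*)$ satisfies $\dot y_i=-\psi(y_i-(Ay)_i)$, where $A=\left[\begin{smallmatrix}0&P\\-K&0\end{smallmatrix}\right]$. Assumption~\ref{as_lyap} holds with $V_i=|y_i|$, $\Gamma=\bar A/\lambda$ and $\Psi(s)=\psi((1-\lambda)s)$. Here $T_\Psi=T_\psi/(1-\lambda)$. Also $\mu\le1/(1-\lambda)$, because $\psi(s)\ge s$ for $s\ge0$.

We have $\|\Gamma\|\le\alpha/\lambda$ and $\|\Gamma^2\|\le\rho^2/\lambda^2<1$. With $\mathbf 1$ the vector of ones, $w=\sum_{l\ge0}\Gamma^l\mathbf 1$ lies in $\Omega$, and
\[
1\le w_i\le(n+m)^{1/\kappa}\,\frac{1+\alpha/\lambda}{1-\rho^2/\lambda^2}.
\]
Now apply Theorems~\ref{thm_len}(a) and~\ref{thm_log}(a).
\end{proof}

For fixed norm bounds, the deadline is independent of the dimensions when $\kappa=\infty$, and it grows at most logarithmically otherwise.

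\section{Conclusion}\label{sec_con}
For finite networks of subsystems with FxT ISS Lyapunov functions, the classical path condition suffices for FxT ISS, and the worst-case settling time is a shortest length in the decay set. For networks of unbounded size, the uniform small-gain condition does not suffice. With max-form gains and a common rate, the missing requirement is a bound on how often an error can return above a given level. We found its exact form for arbitrary rates, increasing rates and power rates. The necessity statements concern the class of networks with the given gains and rates, and a particular network may settle sooner. A criterion in terms of the gains alone for sum-form nonlinear gains remains open.

\begin{thebibliography}{99}
\bibitem{bb} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 3, pp. 751--766, 2000.
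\bibitem{pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, pp. 2106--2110, 2012.
\bibitem{jtp} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol. 7, no. 2, pp. 95--120, 1994.
\bibitem{jmw} Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol. 32, no. 8, 1996.
\bibitem{drw} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 6, 2010.
\bibitem{kj} I. Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general non-linear control systems,'' \emph{IMA J. Math. Control Inf.}, vol. 28, no. 3, 2011.
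\bibitem{mkg} A. Mironchenko, C. Kawan, and J. Gl\"uck, ``Nonlinear small-gain theorems for input-to-state stability of infinite interconnections,'' \emph{Math. Control Signals Syst.}, vol. 33, 2021.
\bibitem{kmz} C. Kawan, A. Mironchenko, and M. Zamani, ``A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 3, 2023.
\bibitem{survey} Z.-P. Jiang and T. Liu, ``Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.
\bibitem{hjf} Y. Hong, Z.-P. Jiang, and G. Feng, ``Finite-time input-to-state stability and applications to finite-time control design,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 7, pp. 4395--4418, 2010.
\bibitem{ftnet} ``A Lyapunov-based small-gain theorem for a network of finite-time input-to-state stable systems,'' \emph{IEEE Trans. Autom. Control}; reference 23 of \cite{tkp1}.
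\bibitem{pav} S. Pavlichkov, ``A small gain theorem for finite-time input-to-state stability of infinite networks and its applications,'' \emph{Visnyk of V. N. Karazin Kharkiv National University, Ser. Mathematics, Applied Mathematics and Mechanics}, 2021.
\bibitem{lr} F. Lopez-Ramirez, D. Efimov, A. Polyakov, and W. Perruquetti, ``Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches,'' \emph{Syst. Control Lett.}, vol. 144, 104775, 2020.
\bibitem{zim} K. Zimenko, D. Efimov, A. Polyakov, and X. Ping, ``On small-gain theorem for interconnected finite/fixed-time input-to-state stable systems,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024, pp. 4368--4372.
\bibitem{rp} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems,'' Parts I and II, arXiv:2610.00657 and arXiv:2610.00660, 2026.
\bibitem{tkp1} M. Tang, M. Krstic, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time stability,'' arXiv:2511.23474, 2025.
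\bibitem{tkp2} M. Tang, M. Krstic, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games,'' arXiv:2512.21314, 2025.
\bibitem{dirr} G. Dirr, H. Ito, A. Rantzer, and B. S. R\"uffer, ``Separable Lyapunov functions for monotone systems: Constructions and limitations,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol. 20, no. 8, 2015.
\end{thebibliography}

\section{Appendix}
\begin{lemma}\label{lem_comp}
Consider a solution, on $[t_0,t_1]$, of a finite network in $\cn(\Gamma,\Psi)$. Let $S\subset I$, and suppose that $v_j=0$ on $[t_0,t_1]$ for every $j\notin S$ that is a neighbor of a node in $S$. Let $z_j=0$ for $j\notin S$. For $i\in S$, let $z_i:[t_0,t_1]\to(0,\infty)$ be such that $\Theta_i\circ z_i$ is $1$-Lipschitz and
\[
z_i(t)\ge\max\{\Gamma_i(z(t)),\chi(|u|_\infty)\}\ \text{ for all }t,\qquad z_i(t_0)\ge v_i(t_0).
\]
Then $v_i\le z_i$ on $[t_0,t_1]$ for all $i\in S$.
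\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$, and let $\zeta(t)=z(t_0+\lambda(t-t_0))$. Let $t'$ be the largest time such that $v_i\le\zeta_i$ on $[t_0,t']$ for all $i\in S$, and suppose that $t'<t_1$. If $v_i(t')<\zeta_i(t')$, the inequality persists beyond $t'$ by continuity. If $v_i(t')=\zeta_i(t')$, then $x_i(t')\ne0$, $v_i(t')\ge\chi(|u|_\infty)$, and
\[
v_i(t')\ge\Gamma_i(\zeta(t'))\ge\Gamma_i(v(t')).
\]
By \eqref{imp}, the function
\[
x\mapsto\max_{|u'|\le|u|_\infty}\frac{\nabla V_i(x_i)^\top f_i(x,u')}{\Psi_i(V_i(x_i))}
\]
is at most $-1$ at $x(t')$. It is continuous there, so it is below $-\lambda$ nearby. Thus $\frac{d}{dt}\Theta_i(v_i)\le-\lambda$ almost everywhere on a short interval after $t'$, whereas $\Theta_i\circ\zeta_i$ is $\lambda$-Lipschitz. Again the inequality persists. Since $S$ is finite, this contradicts the choice of $t'$. Let $\lambda\uparrow1$ to conclude.
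\end{proof}

\begin{lemma}\label{lem_ext}
Let $e:\re_{\ge0}\to\re_{\ge0}$ be continuous and positive on $(0,\infty)$. With $v_i=|x_i|$, consider the network of scalar subsystems
\[
\dot x_i=-\operatorname{sgn}(x_i)\,\Psi_i(v_i)\,\phi\!\left(\frac{\Gamma_i(v)-v_i}{e(v_i)}\right),\qquad i\in I,
\]
where the right-hand side is $0$ if $x_i=0$. This network belongs to $\cn(\Gamma,\Psi)$. From every finitely supported $x(0)\ge0$ it has a nonnegative, nonincreasing solution on $[0,\infty)$, and each $\Theta_i\circ x_i$ is $1$-Lipschitz. For every $i$ with $\Gamma_i(x(0))\le x_i(0)$, this solution satisfies
\begin{equation}\label{near}
\Gamma_i(x(t))\le x_i(t)+e(x_i(t))\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side is continuous, because $0\le\phi\le1$ and $\Psi_i(0)=0$. The factor $\phi$ equals $1$ when $v_i\ge\Gamma_i(v)$, which gives \eqref{imp}.

Keep the states outside the support of $x(0)$ at zero, and apply Peano's theorem to the others. Each $|x_i|$ is nonincreasing, so the solution is complete, nonnegative and nonincreasing. While $x_i>0$ we have $-1\le\frac{d}{dt}\Theta_i(x_i)\le0$, which gives the Lipschitz bound.

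Suppose that \eqref{near} fails at time $t$, and let $t'<t$ be the last earlier time at which it holds. On $(t',t]$, either $x_i=0$ or the argument of $\phi$ exceeds $1$. So $x_i$ is constant on $[t',t]$. Since $\Gamma_i(x(\cdot))$ is nonincreasing, \eqref{near} then holds at $t$, a contradiction.
\end{proof}
\end{document}
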